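# Maximum Margin Algorithms with Symmetric Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Khardon and Servedio (2005) proved that the maximum margin algorithm with Boolean kernels does not PAC learn DNF with a growing number of terms. Their theorem concerns samples of polynomial size, and its lower bound on the error tends to zero. We strengthen this in three respects. Our bound holds for every kernel that is invariant under permutations of the variables, even one chosen after seeing the data. It gives error arbitrarily close to $1/2$. It also determines the sample complexity: for each fixed $t$, the best such kernel needs $\tilde\Theta(n^t)$ examples to learn $t$-term DNF. For read-once monotone DNF every such kernel needs $2^{\Omega(n^{1/4})}$ examples. For the Boolean kernels, with any form of structural risk minimization, we raise this to $2^{\tilde\Omega(n^{1/3})}$, which is optimal up to logarithmic factors in the exponent. All bounds are unconditional and place no restriction on the margin.

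**Keywords:** computational learning theory, kernel methods, PAC learning, DNF, threshold degree

## 1. Introduction

The Support Vector Machine (Boser et al., 1992) maps examples into a feature space and returns the separating hyperplane that is farthest from them. Since it accesses the features only through a kernel, its running time need not depend on their number. The main cost of a rich feature space is therefore statistical, and this paper measures that cost for formulas in Disjunctive Normal Form (DNF).

### 1.1 Can a Better Kernel Help?

The Boolean kernel $K_k$ has one feature for each monotone conjunction of at most $k$ of the $n$ variables. The main theorem of Khardon and Servedio (2005, Theorem 14) concerns a monotone DNF with $t=\omega(1)$ terms and $4t^3$ relevant variables. It gives a distribution under which, for a polynomial size sample and every $k$, the $K_k$ maximum margin hypothesis has error more than $2^{-4t^3}/4$. They also treat the polynomial kernel, and they obtain error near $1/2$ when $k$ is required to be unbounded.

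This leaves the learner several ways out. It might settle for one percent error, or draw a quasi-polynomial sample. It might also change the kernel, by weighting the monomials according to degree, using parities, or regularizing the Gram matrix.

All these kernels are *symmetric*: $K(x,x')$ does not change when the same permutation is applied to the coordinates of $x$ and $x'$. So are the polynomial and Gaussian kernels, and any sums, products and normalizations of symmetric kernels. We show that none of these changes, alone or together, makes the algorithm succeed.

### 1.2 Discussion of the Problem and Previous Work

Most lower bounds for kernel methods concern representation. Ben-David et al. (2002) found classes with no large margin embedding. Razborov and Sherstov (2010) proved that representing all polynomial size DNF by halfspaces takes dimension $2^{\Omega(n^{1/3})}$. Kamath et al. (2020) and Malach and Shalev-Shwartz (2020) study approximate versions of such statements, and Hsu (2025) gives a dimension argument for squared loss. Kothari and Livni (2019) study symmetric kernels under the name Euclidean kernels, and show that approximating a conjunction in absolute loss requires norm $2^{\tilde\Omega(\sqrt n)}$ in all of them.

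These bounds do not determine the classification error of the maximum margin hypothesis. A function can have enormous norm and large surrogate loss and still have the right sign almost everywhere. Lower bounds on classification error are known for kernel Perceptron with the all-monomials kernel (Khardon et al., 2005) and for agnostic learning of halfspaces (Daniely et al., 2014). Hardness of learning DNF by any efficient algorithm is known under complexity assumptions (Daniely and Shalev-Shwartz, 2016; Daniely and Vardi, 2021). We know of no earlier unconditional improvement of the distribution-free theorem of Khardon and Servedio.

Our proofs borrow several ideas. From Khardon and Servedio we take the Minsky–Papert target, the comparison with an explicit overfitting hypothesis, and the use of special examples to control the threshold. The splitting of a kernel into a low-degree part and a part with nearly diagonal Gram matrix comes from work on kernel regression at fixed degree (Ghorbani et al., 2021; see also Donhauser et al., 2021). Hall et al. (2005) observed that in high dimension an SVM can assign all new points to one class. Our change of distribution adapts the determinant arguments of Kiefer and Wolfowitz (1960) and Lewis (1978), and we use it as in work on sampling subspaces of $L_1$ (Talagrand, 1990; Cohen and Peng, 2015).

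The new difficulty is that a symmetric kernel may make low-degree polynomials almost free. We must then control polynomials of growing degree with no bound on their norm, under a distribution that is far from a product distribution.

### 1.3 Our Results

Fix any constant $\gamma>0$. We say that a sample *defeats* a kernel if it is not linearly separable in the feature space, so that there is no maximum margin hypothesis, or if that hypothesis has error at least $\frac12-\gamma$. Throughout, the sample size $m$ is at least $\log n$.

**Result 1:** Let $1\le t\le n^{1/4}/(2\log n)$. There is a read-once monotone $t$-term DNF with the following property. For every
$$m\le\left(\frac{n}{4t^3\log^4 n}\right)^t$$
there is a distribution under which a sample of size $m$, with probability $1-o(1)$, defeats all symmetric kernels simultaneously.

Since one sample defeats every kernel, no rule for selecting the kernel from the data can help. This includes structural risk minimization and multiple kernel learning over symmetric kernels. The result also covers the 2-norm soft margin algorithm.

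In the other direction, $K_t$ learns $t$-term DNF to any constant accuracy from $O(n^t)$ examples. Result 1 is thus tight up to logarithmic factors for fixed $t$, and it gives $n^{(1-o(1))t}$ whenever $t=n^{o(1)}$. At the largest allowed $t$ it gives $2^{\Omega(n^{1/4})}$.

The only property of the target that we need is its threshold degree.

**Result 2:** Let $f$ be any nonconstant function of $n^{o(1)}$ of the variables, with threshold degree $d$. Then $O(n^d)$ examples suffice for the maximum margin algorithm with a suitable symmetric kernel to learn $f$ under every distribution, and $n^{(1-o(1))d}$ are necessary.

For the kernels studied by Khardon and Servedio we obtain the optimal power of $n$ in the exponent.

**Result 3:** For every $m\le 2^{(n/\log^2n)^{1/3}}$ there are a read-once monotone DNF and a distribution under which a sample of size $m$, with probability $1-o(1)$, defeats all of $K_1,\dots,K_n$.

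With a suitable $k$, $2^{O(n^{1/3}\log^2n)}$ examples suffice for every polynomial size DNF.

Our distributions depend on $m$, whereas that of Khardon and Servedio serves for all polynomial $m$, and their failure probability is exponentially close to one. Neither difference affects the conclusion about PAC learning, where the sample size is fixed before the distribution is chosen.

## 2. Preliminaries

Boolean functions take values in $\{-1,1\}$, and $\log$ has base 2. All parameters other than $\gamma$ are functions of $n$, and $n$ is sufficiently large. Terms written $o(1)$ never depend on the learner's kernel. By decreasing $\gamma$ we may assume that $1/\gamma$ is an odd integer, at least 3.

A kernel on a finite set is a function $K(x,x')=\phi(x)\cdot\phi(x')$. A kernel on $\{0,1\}^n$ is symmetric exactly when it is a function of $|x|$, $|x'|$ and $x\cdot x'$. With $\rho_k(a)=\sum_{i=1}^k\binom ai$, the Boolean kernel is $K_k(x,x')=\rho_k(x\cdot x')$.

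**Definition 1** *Given a sample $S=(x^1,\dots,x^m)$ with labels $y_i$, the maximum margin hypothesis is $\mathrm{sign}(W\cdot\phi(x)-\theta)$, where $(W,\theta)$ minimizes $\|W\|$ subject to*
$$y_i\,(W\cdot\phi(x^i)-\theta)\ge1\quad\text{for all } i. \tag{1}$$

We write $K[S]$ for the Gram matrix and $\hat E$ for the average over $S$. Matrix norms are operator norms, and $K\preceq K'$ means that $K'-K$ is a kernel. Let $\|F\|_K$ be the least $\|W\|$ with $F=W\cdot\phi$. The following properties are standard (see Aronszajn, 1950).

**Fact 2**

*(a) If $K$ is a sum of kernels $K^{(i)}$, then each $F$ of finite norm splits as $\sum_iF_i$ with $\sum_i\|F_i\|_{K^{(i)}}^2\le\|F\|_K^2$.*

*(b) If $K\preceq\sigma K'$, then $\|F\|_{K'}^2\le\sigma\|F\|_K^2$.*

*(c) If $K[S]\preceq aI$, then $\sum_iF(x^i)^2\le a\|F\|_K^2$. If $K[S]\succeq aI$ with $a>0$, then any values $c_1,\dots,c_m$ are taken on $S$ by some $F$ with $\|F\|_K^2\le\sum_ic_i^2/a$.*

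The *threshold degree* of $g$ is the least degree of a polynomial $P$ with $g(u)P(u)>0$ for all $u$. Let $\mathrm{MP}_t$ be the disjunction of $t$ monotone terms on disjoint sets of $4t^2$ variables.

**Theorem 3** (Minsky and Papert, 1969) *The threshold degree of $\mathrm{MP}_t$ is at least $t$.*

Map each input to its vector of monomials of degree less than $d$. If the two classes cannot be separated, their convex hulls meet. Together with Carathéodory's theorem this gives the usual dual description.

**Fact 4** *Let $g:\{0,1\}^r\to\{-1,1\}$ have threshold degree at least $d\ge1$. There are distributions $\mu_+$ on $g^{-1}(1)$ and $\mu_-$ on $g^{-1}(-1)$ that give the same expectation to each polynomial of degree less than $d$. There is also a set of at most $(er/d)^d$ inputs on which no such polynomial has the sign of $g$.*

The upper bounds in Section 1.3 follow from known results. If the target has threshold degree at most $d$, the $K_d$ algorithm returns a consistent halfspace in dimension $\rho_d(n)\le n^d$. So $O(n^d)$ examples give any constant accuracy and confidence (Blumer et al., 1989). A $t$-term DNF is the sign of $\frac12-\prod_{i=1}^t(\text{number of false literals in term } i)$, which has degree at most $t$. A polynomial size DNF has threshold degree $O(n^{1/3}\log n)$ (Klivans and Servedio, 2004).

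We also use Maclaurin's inequality: the expected product of a uniformly random $b$-subset of a list of nonnegative numbers is at most the $b$th power of their mean.

## 3. Overfitting on Typical Samples

This section proves a lemma on which all the lower bounds rest. We use a distribution with slightly more positive than negative examples, under which low-degree functions are uncorrelated with the label. The sample can be fitted by a small positive constant plus a high-degree function that memorizes each example. We show that every separator that is almost as cheap as this one is close to the same constant on fresh examples. It therefore misclassifies almost all negative examples.

### 3.1 The Distribution

Let $g,r,d,\mu_\pm$ be as in Fact 4. Put $\mu_0=\frac{1+\gamma}2\mu_++\frac{1-\gamma}2\mu_-$, and let $U$ be its support. Our examples are pairs
$$x=(u,\zeta)\in\Omega=U\times\mathbb Z_q^p .$$
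We call the coordinates of $u$ *core* coordinates and those of $\zeta$ *noise* coordinates. Let $\mu$ be the product of $\mu_0$ and the uniform distribution.

Put $N=r+p$ and regard $\Omega$ as a subset of $\mathbb Z_q^N$. We encode a point of $\mathbb Z_q^N$ by the $qN$ Boolean variables $\mathbf 1[x_i=a]$. The bits $u_i=\mathbf 1[x_i=1]$ are among these, so the label $y(x)=g(u)$ is $g$ applied to $r$ of the variables.

Let $z(x)=y(x)-\gamma$. It has the sign of $y$, and $\frac12\le|z|\le2$. If $\bar F$ denotes the average of $F$ over $\zeta$, then $E_\mu[zF]=\frac{1-\gamma^2}{2}(E_{\mu_+}\bar F-E_{\mu_-}\bar F)$. Hence
$$E_\mu[zF]=0\quad\text{if $F$ depends on fewer than $d$ coordinates.} \tag{2}$$

Define $e_i(x,x')=(q\,\mathbf 1[x_i=x_i']-1)/(q-1)$ and $e_A=\prod_{i\in A}e_i$. These are kernels with diagonal 1. Let $Q_b$ be the average of $e_B$ over all sets $B$ of $b$ noise coordinates. Expanding each $e_i$ in an orthonormal basis of the mean zero real functions on $\mathbb Z_q$ gives
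$$Q_b(\zeta,\zeta')=\frac1{M_b}\sum_{i=1}^{M_b}\chi_{b,i}(\zeta)\chi_{b,i}(\zeta'),\qquad M_b=\binom pb(q-1)^b. \tag{3}$$
Here all the $\chi_{b,i}$ together are orthonormal under the uniform distribution.

For the rest of this section we are given an integer $j$, a linear space $V$ of functions on $\Omega$, and a kernel $L$ on $\Omega$, which satisfy the following conditions.

- **(C1)** $q\ge3$, $\;n/\log^4n\le p\le n/q$, $\;0\le j\le n^{1/3}$, $\;m\to\infty$, and $m\log m=o(M_{j+1})$.
- **(C2)** $V$ contains the constants and is invariant under translations of $\zeta$. Also $E_\mu[zv]=0$ for all $v\in V$, and $\dim V\cdot\log m=o(m)$.
- **(C3)** $\max_xL(x,x)=o(1)$, and $E[z(x)z(x')L(x,x')]=o(1/m)$ for independent $x,x'\sim\mu$.

The space $V$ holds the functions that the learner may use at no cost. The kernel $L$ accounts for features that involve too few noise coordinates to be useful for memorizing.

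We have $M_{b+1}\ge2M_b$ for $b<p/2$, and $M_b\ge2^{p/2}\ge n^2M_{j+1}$ for $p/2\le b\le p$. Therefore
$$\min_{j<b\le p}M_b=M_{j+1},\qquad\sum_{j<b\le p}M_b^{-1/2}=O(M_{j+1}^{-1/2}). \tag{4}$$

A function in $V$ may be concentrated on points that are very rare under $\mu$. A small change of distribution makes such functions visible in the sample. Put
$$\beta=\sqrt{\dim V\cdot\log m/m},\qquad\Gamma=\dim V/\beta ,$$
so that $\beta=o(1)$ and $\Gamma\log m=o(m)$.

**Lemma 5** *There is a distribution $\mathcal D\ge(1-\beta)\mu$ on $\Omega$, under which $\zeta$ is uniform and independent of $u$, such that the weight $w=\mu/\mathcal D$ satisfies*
$$(w(x)v(x))^2\le\Gamma\,E_{\mathcal D}[(wv)^2]\qquad\text{for all }v\in V,\ x\in\Omega. \tag{5}$$
*If $V$ consists of the constants, we may take $\mathcal D=\mu$.*

**Proof** The last claim is immediate. In general, let $\mathbf v(x)$ be the vector of values at $x$ of a basis of $V$. Consider the compact set of functions $\lambda:U\to[1-\beta,\infty)$ with $E_\mu\lambda=1$. Choose $\lambda$ in this set to minimize $\ln\det\Sigma$, where $\Sigma=E_\mu[\mathbf v\mathbf v^\top/\lambda]$, and let $\mathcal D=\lambda\mu$.

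Then $\Sigma=E_{\mathcal D}[w^2\mathbf v\mathbf v^\top]$. So the best constant in (5) at the point $x$ is $\tau(x)=w(x)^2\,\mathbf v(x)^\top\Sigma^{-1}\mathbf v(x)$, and $E_{\mathcal D}\tau=\dim V$. By translation invariance $\tau$ depends only on $u$.

The derivative of $\ln\det\Sigma$ with respect to $\lambda(u)$ is $-\mu_0(u)\tau(u)$. If $\lambda(u)>1-\beta$ and $\tau(u')>\tau(u)$, then moving a little probability from $u$ to $u'$ would decrease the determinant. So $\tau$ equals its maximum throughout the set $\{\lambda>1-\beta\}$. This set has $\mathcal D$-probability at least $\beta$, which gives $\beta\max\tau\le\dim V$. ■

Note that $0<w\le2$ and $E_{\mathcal D}(w-1)^2=E_\mu w-1\le2\beta$.

### 3.2 Separators of Small Norm

**Definition 6** *A sample $S$ of size $m$ is $\eta$-typical if*

- **(T1)** *$\|Q_b[S]-I\|\le\eta$ for all $j<b\le p$;*
- **(T2)** *$\hat E(w-1)^2\le\eta$;*
- **(T3)** *for every $\psi=v+\ell$ with $v\in V$ and $\|\ell\|_L<\infty$, both $|\hat E[wz\psi]|$ and $\big|\hat E[w|\psi|]-E_\mu|\psi|\big|$ are at most $\eta\,(E_\mu|\psi|+\|\ell\|_L/\sqrt m)$.*

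**Lemma 7** *For some $\eta=o(1)$, a sample of $m$ independent draws from $\mathcal D$ is $\eta$-typical with probability $1-o(1)$.*

The proof is in Appendix A. We fix this $\eta$ and speak simply of typical samples.

**Definition 8** *A high-degree kernel is one of the form $H=\sum_{b>j}C_b(u,u')Q_b(\zeta,\zeta')$, where each $C_b$ is a kernel with constant diagonal $c_b$, and $\sum_bc_b=1$.*

**Lemma 9** *Let $H$ be a high-degree kernel and let $S$ be typical. Then $\|H[S]-I\|\le\eta$, and $E_\mu\xi^2\le\|\xi\|_H^2/M_{j+1}$ for every function $\xi$.*

**Proof** The matrix $H[S]-I$ is the sum over $b$ of the entrywise products of $C_b[S]$ and $Q_b[S]-I$. By (T1) and the Schur product theorem, the $b$th product lies between $-\eta c_bI$ and $\eta c_bI$. This proves the first claim.

For fixed $u$, the function $\xi(u,\cdot)$ has norm at most $\|\xi\|_H$ with respect to $\sum_bc_bQ_b$. By (3) it equals $\sum_{b>j}\sum_ia_{b,i}\sqrt{c_b/M_b}\,\chi_{b,i}$ with $\sum a_{b,i}^2\le\|\xi\|_H^2$. Orthonormality and (4) give the second claim. ■

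**Lemma 10** *Let $S$ be typical.*

*(a) No $F\in V$ satisfies $y_iF(x^i)\ge1$ for all $i$.*

*(b) Let $H$ be a high-degree kernel. Suppose that $F=v+\ell+\xi$, with $v\in V$, satisfies $y_iF(x^i)\ge1$ for all $i$, and that*
$$\|\ell\|_L^2+\|\xi\|_H^2\le(1+o(1))\sum_iz(x^i)^2. \tag{6}$$
*Then $\mathrm{sign}(F)$ has error at least $\frac{1-\gamma}2-o(1)$ under $\mathcal D$.*

**Proof** (a) Such an $F$ has $zF\ge|F|/2$ on $S$. Then (T3) gives $\frac{1-\eta}2E_\mu|F|\le\eta E_\mu|F|$. So $F=0$, a contradiction.

(b) Put $\psi=v+\ell-\gamma$ and $\Delta=\xi-z$, so that $F-y=\psi+\Delta$. Let $A=E_\mu|\psi|$ and $B=(\hat E\Delta^2)^{1/2}$. We will show that $A=o(1)$.

The constraints say that $y(F-y)\ge0$ on $S$. Hence
$$\tfrac12\hat E[w|\psi+\Delta|]\le\hat E[wz\psi]+\hat E[wz\Delta]. \tag{7}$$
By (6) we have $\|\ell\|_L\le3\sqrt m$, so (T3) bounds the first term on the right by $\eta(A+3)$.

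For the second term, Lemma 9, Fact 2(c) and (6) give $\hat E\xi^2\le\hat Ez^2+o(1)$. Since $\xi^2=z^2+2z\Delta+\Delta^2$, it follows that $\hat E[z\Delta]\le o(1)-B^2/2$. By (T2) and Cauchy–Schwarz,
$$\hat E[(w-1)z\Delta]\le2\sqrt\eta\,B\le4\eta+B^2/4 .$$
Substituting in (7), we get for some $\eta'=o(1)$
$$\tfrac12\hat E[w|\psi+\Delta|]+\tfrac14B^2\le\eta'(A+1).$$
The second part of (T3) now gives
$$A-\eta(A+3)\le\hat E[w|\psi|]\le\hat E[w|\psi+\Delta|]+2B\le(2\eta'+4\sqrt{\eta'})(A+1).$$
Thus $A=o(1)$.

By Lemma 9, $E_\mu\xi^2=O(m/M_{j+1})=o(1)$. Since $F-\gamma=\psi+\xi$, we get $E_\mu|F-\gamma|=o(1)$, and Markov's inequality gives $\Pr_\mu[F\le0]=o(1)$. The negative examples have $\mu$-probability $\frac{1-\gamma}2$, and $\mathcal D\ge(1-\beta)\mu$. The claim follows. ■

## 4. Non-Learnability with Symmetric Kernels

In this section the target is $f(x)=g(x_1,\dots,x_r)$, where $g$ has threshold degree at least $d\ge1$. We assume
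$$d\le n^{1/4},\qquad rd\le\frac n{\log^4n},\qquad\log n\le m\le\left(\frac n{r\log^4n}\right)^d. \tag{8}$$
Take $q=3$. We choose the number of noise coordinates so that $m$ lies well between the dimensions of two consecutive degrees. The calculation is in Appendix B.

**Lemma 11** *There are integers $0\le j<d$ and $p$, with $\Omega(n/\log^3n)\le p\le n/4$, such that $m\log m=o(M_{j+1})$ and $\sum_{s\le j}\binom Ns2^s=o(m/\log m)$.*

Since $3N\le n$, the encoding of Section 3.1 fits into $n$ variables. We name them so that the core bits come first, and set unused variables to zero.

Let $V$ be the span of the functions on $\Omega$ that depend on at most $j$ coordinates. Its dimension is at most $\sum_{s\le j}\binom Ns2^s$. So (C1) and (C2) follow from Lemma 11 and (2).

Let $A$ be a uniformly random set of $s$ of the $N$ coordinates, and put $R_s=E_A[e_A]$. For $s>j$, let $\mathcal E$ be the event that $A$ has at most $j$ noise coordinates, and define
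$$P_s=\Pr[\mathcal E],\qquad L_s=E_A[e_A\mathbf 1_{\mathcal E}],\qquad L=2\sum_{s>j}L_s .$$

**Lemma 12** *We have $\sum_{s>j}P_s=o(1)$, and $L$ satisfies (C3).*

**Proof** If $s=j+a$, then $\mathcal E$ requires at least $a$ core coordinates in $A$. Hence
$$\sum_{s>j}P_s\le\sum_{a\ge1}\binom{j+a}a\Big(\frac rN\Big)^a=\Big(1-\frac rN\Big)^{-(j+1)}-1=O\Big(\frac{rd}N\Big)=o(1).$$
The diagonal of $L$ is twice this sum.

The expectation $E[z(x)z(x')e_A(x,x')]$ is at most 4. It vanishes if $A$ contains a noise coordinate, and by (2) it vanishes if $|A|<d$. So
$$m\,E[z(x)z(x')L(x,x')]\le8m\sum_{s\ge d}\Big(\frac rN\Big)^s\le16\Big(\frac n{N\log^4n}\Big)^d=o(1).\qquad■$$

Neither $V$ nor $L$ depends on the learner's kernel. The next lemma shows that they serve for all symmetric kernels.

**Lemma 13** *On $\Omega$, every symmetric kernel can be written as $K=K^{(0)}+K^{(1)}+\sigma H$. Here $K^{(0)}$ is a kernel whose features lie in $V$, $\sigma\ge0$, $K^{(1)}\preceq\sigma L$ is a kernel, and $H$ is a high-degree kernel.*

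**Proof** All encoded points of $\mathbb Z_3^N$ have weight $N$, and their inner product is the number of coordinates on which they agree. So $K(x,x')$ depends only on the number of nonzero coordinates of $x-x'$.

Expand this function of $x-x'$ in the characters of $\mathbb Z_3^N$. The coefficients are nonnegative because $K$ is a kernel. They are invariant under permuting and negating coordinates, so they depend only on the size of the support of the character. The characters with support $A$ sum to $2^{|A|}e_A$. Hence $K=\sum_s\tau_sR_s$ with all $\tau_s\ge0$. Put
$$K^{(0)}=\sum_{s\le j}\tau_sR_s,\qquad K^{(1)}=\sum_{s>j}\tau_sL_s,\qquad\sigma=\sum_{s>j}\tau_s(1-P_s).$$
By Lemma 12 we have $\tau_s\le2\sigma$ for $s>j$, so $K^{(1)}\preceq\sigma L$.

Given the core part of $A$, its noise part is a uniformly random set of a known size $b$. So $R_s-L_s$ is a nonnegative combination of kernels $e_{A'}Q_b$, with $A'$ in the core and $b>j$, and its total weight is $1-P_s$. Thus $K-K^{(0)}-K^{(1)}$ is $\sigma$ times a high-degree kernel. ■

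**Theorem 14** *Let $g$ be a function of $r$ variables with threshold degree at least $d\ge1$, and assume (8). There is a distribution on $\{0,1\}^n$ such that, with probability $1-o(1)$, a sample of size $m$ labeled by $g(x_1,\dots,x_r)$ defeats all symmetric kernels simultaneously.*

**Proof** Take $\mathcal D$ from Lemma 5. By Lemma 7 we may assume that the sample is typical. Let $K$ be any symmetric kernel, decomposed as in Lemma 13. If $\sigma=0$, then every function $W\cdot\phi-\theta$ restricts to an element of $V$. By Lemma 10(a) the sample is not separable.

Suppose that $\sigma>0$. By Lemma 9 and Fact 2(c), some $\xi^*$ equals $z$ on the sample and has $\|\xi^*\|_H^2\le\sum_iz(x^i)^2/(1-\eta)$. The function $\xi^*+\gamma$ equals $y$ on the sample, so it gives a solution of (1). Since $\sigma H\preceq K$, Fact 2(b) shows that the maximum margin solution $(W,\theta)$ satisfies
$$\sigma\|W\|^2\le\frac1{1-\eta}\sum_iz(x^i)^2 .$$
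By Fact 2(a) and (b), on $\Omega$ we can write $W\cdot\phi-\theta=v+\ell+\xi$ with $v\in V$ and $\|\ell\|_L^2+\|\xi\|_H^2\le\sigma\|W\|^2$. Lemma 10(b) shows that the error is at least $\frac{1-\gamma}2-o(1)\ge\frac12-\gamma$. ■

Result 1 is the case $g=\mathrm{MP}_t$, $r=4t^3$, $d=t$. The lower bound in Result 2 is the case $r=n^{o(1)}$.

**Remark 15** The 2-norm soft margin algorithm is the hard margin algorithm applied to the Gram matrix $K[S]+\lambda I$, for some $\lambda>0$ (Cristianini and Shawe-Taylor, 2000, Chapter 6). By (T1) the points of a typical sample are distinct. So this is the Gram matrix of the symmetric kernel $K(x,x')+\lambda\mathbf 1[x=x']$, for which the sample is always separable. The two hypotheses agree outside the sample, and the sample points have total probability at most $m3^{-p}=o(1)$. Hence this algorithm has error at least $\frac12-\gamma$, simultaneously for all symmetric $K$ and all $\lambda>0$.

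## 5. The Boolean Kernels

The condition on $rd$ in (8) limits the last section to about $n^{1/4}$ terms. For the Boolean kernels we can avoid it. When $k$ is large, almost all the weight of $K_k$ is on high degrees, so $V$ need only contain the constants. We exclude small $k$ with a separate set of examples, and we add a few more examples to fix the threshold.

By Result 1 we may assume that $n^{1/5}\le\log m\le(n/\log^2n)^{1/3}$.

### 5.1 The Construction

Apply Section 3.1 with
$$d=\lceil\log m\rceil,\quad g=\mathrm{MP}_d,\quad r=4d^3,\quad q=\lceil\log n\rceil,\quad N=\lfloor n/(2q)\rfloor,\quad p=N-r .$$
Put $\delta=r/N+1/q=\Theta(1/\log n)$. Let $j$ be least with $\binom p{j+1}\ge mn$, and let $t=j+1+\lceil7\delta j\rceil$. We have $j\le n^{1/3}$ and $(p/j)^j<mn\le n^{j+1}$. These give
$$n^{1/6}\le j=O(n^{1/3}/\log^{5/3}n),\qquad t=(1+O(1/\log n))\,j. \tag{9}$$

There are three kinds of examples. Each kind has its own group of variables and is zero outside that group.

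1. *Main examples* are the encoded points of $\Omega$. They use at most $n/2$ variables.
2. *Blocking examples* use $4t^3$ variables together with $\lfloor n/4\rfloor$ padding variables. The padding variables all equal 1. The others range over a set of at most $(4et^2)^t$ inputs on which no polynomial of degree less than $t$ has the sign of $\mathrm{MP}_t$ (Fact 4).
3. *Unit examples* are the unit vectors on a group of $1/\gamma$ variables.

Put $n_\pm=(1/\gamma\pm1)/2$. The target $f$ is the disjunction of $\mathrm{MP}_d$ on the core bits, $\mathrm{MP}_t$ on the second group, and $n_+$ of the variables in the third group. This is a read-once monotone DNF. With probability $1-1/n$ the distribution draws a main example from $\mu$. Otherwise it draws uniformly from the blocking and unit examples.

By (9), the number of blocking and unit examples is at most $(O(j^2))^j$, while
$$m>(p/j)^j/n\ge(\Omega(j^2\log^4n))^j/n .$$
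So $m$ is at least $n^3$ times their number. With probability $1-o(1)$ the sample therefore contains all of them, and at least $m/2$ main examples.

Let $V$ be the constants. Conditions (C1) and (C2) hold for every sample size between $m/2$ and $m$. The next lemma supplies $L$.

**Lemma 16** *There is a kernel $L$ satisfying (C3) with the following property. For each $t\le k\le n$ we can write $K_k=K^{(1)}+\sigma H$ on $\Omega$, where $\sigma\ge mn/2$, $K^{(1)}\preceq\sigma L$ is a kernel, and $H$ is a high-degree kernel.*

**Proof** Let $T$ be uniform among the nonempty sets of at most $k$ of the $N$ coordinates. Obtain $B$ from $T$ by discarding the core coordinates, and discarding each noise coordinate independently with probability $1/q$. Since $\mathbf 1[x_i=x_i']=\frac1q+(1-\frac1q)e_i$, we have
$$\frac{K_k(x,x')}{\rho_k(N)}=E\prod_{i\in T}\mathbf 1[x_i=x_i']=E\Big[e_B\prod_{i\in T\cap\text{core}}\mathbf 1[u_i=u_i']\Big].$$
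Let $L_k$ be the part of the last expectation on the event $|B|\le j$, and let $P_k$ be the probability of this event. Given $|B|$ and the core part of $T$, the set $B$ is uniform. So the remaining part is $1-P_k$ times a high-degree kernel.

We show that $P_k=o(1/n)$. First,
$$\Pr[|T|\le t-2]\le\rho_{t-2}(N)\Big/\binom Nt=O((t/N)^2)=O(n^{-4/3}).$$
Now condition on $|T|$ and list $T$ in random order. By Maclaurin's inequality, any $a$ given positions are all discarded with probability at most $\delta^a$. If $|T|\ge t-1$ and $|B|\le j$, then at least $a=t-1-j$ of the first $t-1$ positions are discarded. Since $a\ge7\delta j\ge2e\delta t$, this has probability at most $(e\delta t/a)^a\le2^{-a}=o(1/n)$.

Put $L=2\sum_{k=t}^nL_k$. Its diagonal is $o(1)$. As in Lemma 12, a pair $(T,B)$ contributes to $E[z(x)z(x')L_k(x,x')]$ only if $B=\emptyset$ and $|T|\ge d$. This event has probability at most $\delta^d\le m^{-2}$. So the expectation for $L$ is at most $8n/m^2=o(1/m)$, which proves (C3).

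Finally, take $K^{(1)}=\rho_k(N)L_k$ and $\sigma=(1-P_k)\rho_k(N)$. Then $\sigma\ge\frac12\rho_k(N)\ge\frac12\binom p{j+1}\ge mn/2$, and $K^{(1)}\preceq\sigma L$. ■

Call the sample *good* if it contains all blocking and unit examples and its main examples form a typical sample of size at least $m/2$. Conditioning on the number of main examples and applying Lemma 7 with $\mathcal D=\mu$, we see that the sample is good with probability $1-o(1)$.

### 5.2 Lower Bound for All k

The blocking examples may account for almost all of $\|W\|$. However, they affect predictions on main examples only through $\theta$, and the padding makes this effect small.

**Lemma 17** *If the sample is good and $k\ge t$, then the maximum margin solution for $K_k$ has $\theta=-\gamma+o(1)$.*

**Proof** The optimality conditions for (1) give $W=\sum_i\alpha_i\phi(x^i)$ with $\sum_i\alpha_i=0$. For $a=1,2,3$, let $W_a$ and $\Phi_a$ be the parts of these two sums that come from examples of kind $a$. Thus $\Phi_1+\Phi_2+\Phi_3=0$. Examples of different kinds satisfy no common monomial. So, given $\theta$, each $W_a$ is the shortest vector that meets the constraints of its own kind.

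*Main examples.* By Lemmas 9 and 16 their Gram matrix is at least $\sigma(1-\eta)I$. Interpolating the values $y_i+\theta$ with Fact 2(c) gives
$$\sigma(1-\eta)\sum_{\text{main}}\alpha_i^2\le\|W_1\|^2\le\frac1{\sigma(1-\eta)}\sum_{\text{main}}(y_i+\theta)^2. \tag{10}$$
By Cauchy–Schwarz, $|\Phi_1|\le m(1+|\theta|)/(\sigma(1-\eta))=o(1)(1+|\theta|)$.

*Blocking examples.* Assign a distinct padding variable $b_X$ to each variable $X$ of $\mathrm{MP}_t$, and let $b_0$ be one more padding variable. Consider the multilinear polynomial
$$(1+\theta)\,b_0-2\prod_{i=1}^t\ \sum_{X\in\text{term } i}(b_X-X).$$
It has degree $t$ and no constant term. It equals $\theta+1$ on positive blocking examples and is at most $\theta-1$ on negative ones. Hence $\|W_2\|^2\le(1+\theta)^2+4(8t^2)^t$.

On the other hand, each product of $t$ padding variables has weight exactly $\Phi_2$ in $W_2$, and there are at least $(n/(5t))^t$ such products. Since $t^3=o(n)$, we get $|\Phi_2|\le o(1)(1+|\theta|)$.

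*Unit examples.* The weight of a variable in the third group is $\max(1+\theta,0)$ if its unit example is positive, and $-\max(1-\theta,0)$ otherwise. Thus
$$\Phi_3=n_+\max(1+\theta,0)-n_-\max(1-\theta,0).$$
As a function of $\theta$, this has slope at least 1 and vanishes at $-\gamma$.

Combining the three estimates gives $|\theta+\gamma|\le|\Phi_3|\le|\Phi_1|+|\Phi_2|\le o(1)(1+|\theta|)$, and the lemma follows. ■

We can now prove Result 3.

**Theorem 18** *Let $\log n\le m\le2^{(n/\log^2n)^{1/3}}$. There are a read-once monotone DNF and a distribution on $\{0,1\}^n$ such that, with probability $1-o(1)$, a sample of size $m$ defeats $K_k$ for every $1\le k\le n$.*

**Proof** For $\log m<n^{1/5}$ this follows from Result 1. Otherwise use the construction above and suppose that the sample is good. If $k<t$, the blocking examples are not separable.

If $k\ge t$, then (10) and Lemma 17 give
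$$\sigma\|W_1\|^2\le(1+o(1))\sum_{\text{main}}z(x^i)^2 .$$
On $\Omega$ the hypothesis is the sign of $W_1\cdot\phi-\theta$. By Lemma 16 and Fact 2, this function equals $-\theta+\ell+\xi$ with $\|\ell\|_L^2+\|\xi\|_H^2\le\sigma\|W_1\|^2$. By Lemma 10(b) its error under $\mu$ is at least $\frac{1-\gamma}2-o(1)$. Main examples have probability $1-1/n$, so the total error is at least $\frac12-\gamma$. ■

## 6. Conclusions and Future Work

For targets with $n^{o(1)}$ relevant variables, threshold degree determines the exponent of the distribution-free sample complexity of the maximum margin algorithm with the best symmetric kernel. Such a kernel therefore saves little over listing all monomials up to that degree, even if only a small constant advantage over guessing is required. For polynomial size DNF and the Boolean kernels, the sample complexity is $2^{\tilde\Theta(n^{1/3})}$.

Three questions remain. First, for arbitrary symmetric kernels and polynomial size DNF there is a gap between $2^{\Omega(n^{1/4})}$ and $2^{\tilde O(n^{1/3})}$. Second, our argument covers the 2-norm soft margin but not the 1-norm soft margin, which has no corresponding reduction to (1). Finally, Section 3 uses no permutation symmetry, but we do not know how to obtain the decomposition of Lemma 13 for a general kernel. An unconditional lower bound for all kernels would be of considerable interest.

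## Appendix A. Proof of Lemma 7

We show that the least $\eta$ for which each condition holds has expectation $o(1)$. The lemma then follows from Markov's inequality. For (T2) this is the bound $E_{\mathcal D}(w-1)^2\le2\beta$.

**Condition (T1).** We use Theorem 5.62 of Vershynin (2012), in the following normalization. Let $X_1,\dots,X_m$ be independent random vectors in $\mathbb R^M$, where $M\ge m$, with $E[X_iX_i^\top]=I$ and $\|X_i\|^2=M$. Let $G_{il}=X_i\cdot X_l/M$. Then, for an absolute constant $C$,
$$E\|G-I\|\le C\Big(\ln m\cdot E\max_i\sum_{l\ne i}G_{il}^2\Big)^{1/2}. \tag{11}$$
By (3) and (4), this applies to $G=Q_b[S]$ for each $b>j$.

Since $m\le M_{j+1}\le n^{j+1}$, we have $\ln(mn)\le(j+2)\ln n$. Put $\epsilon=\sqrt{5\ln(mn)/p}=o(1)$. Call a pair $\zeta,\zeta'$ *regular* if the fraction of coordinates on which they agree is within $\epsilon$ of $1/q$. By Hoeffding's inequality, a random pair is irregular with probability at most $2(mn)^{-10}$.

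For a regular pair, the average of $e_i$ over the noise coordinates is at most $2\epsilon$ in absolute value. The average of $|e_i|$ is at most $2/q+\epsilon\le3/4$. We deduce a bound $|Q_b|\le\kappa_b$ for such a pair.

*Case 1: $b>\log^2n$.* Maclaurin's inequality gives $|Q_b|\le(3/4)^b\le\kappa_b:=n^{-3}$.

*Case 2: $j<b\le\log^2n$.* In this case $\ln(mn)=O(\log^3n)$. Condition on all but one element of the random set $B$ and average over the last element. This gives $|Q_b|\le(2\epsilon p+b)/(p-b)\le\kappa_b:=n^{-1/3}$.

Let $Z_i=\sum_{l\ne i}\min(G_{il}^2,\kappa_b^2)$. Given $\zeta^i$, the summands are independent, and by (3) each has mean at most $1/M_b$. Using $\exp(s)\le1+2s$ on $[0,1]$, we get
$$E\exp(Z_i/\kappa_b^2)\le\exp\big(2m/(M_b\kappa_b^2)\big).$$
Summing over $i$ and applying Jensen's inequality gives $E\max_iZ_i\le2m/M_b+\kappa_b^2\ln m$. Irregular pairs add at most $2m^2(mn)^{-10}\le\kappa_b^2$ to the expectation in (11). Hence
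$$\sum_{b>j}E\|Q_b[S]-I\|=O\Big(\sum_{b>j}\sqrt{m\ln m/M_b}+\sum_{b>j}\kappa_b\ln m\Big).$$
The first sum is $o(1)$ by (4) and (C1). In the second sum, Case 1 contributes $O(1/n)$ and Case 2 contributes $O(n^{-1/3}\log^5n)$.

**Condition (T3).** By homogeneity it suffices to bound both deviations over the class
$$\mathcal F=\{\psi=v+\ell:\ v\in V,\ E_\mu|\psi|\le1,\ \|\ell\|_L\le\sqrt m\}.$$
Let the multipliers $s_i$ be either the values $z(x^i)$ or independent uniform signs. We claim that in both cases
$$E\sup_{\psi\in\mathcal F}\big|\hat E[sw\psi]\big|=o(1). \tag{12}$$
The first choice gives the first part of (T3). For the second part, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
$$E\sup_{\psi\in\mathcal F}\big|\hat E|w\psi|-E_{\mathcal D}|w\psi|\big|\le4\,E\sup_{\psi\in\mathcal F}\big|\hat E[sw\psi]\big|$$
with uniform signs, and $E_{\mathcal D}|w\psi|=E_\mu|\psi|$.

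We now prove (12). Below, $\|\cdot\|_1$ and $\|\cdot\|_2$ are norms under $\mathcal D$. For either choice of multipliers we have $|s|\le2$ and $E[swv]=0$ for all $v\in V$.

Let $\Pi$ be the orthogonal projection of $L_2(\mathcal D)$ onto $wV$, written as $(\Pi F)(x)=E_{x'\sim\mathcal D}[\Pi(x,x')F(x')]$. By (5), $\Pi(x,x)\le\Gamma$. Therefore $|\Pi(x,x')|\le\Gamma$ and $E_{x\sim\mathcal D}\Pi(x,x')^2\le\Gamma$.

Let $\Psi$ be a feature map for $L$, and put $\Psi'=w\Psi-\Pi(w\Psi)$, with $\Pi$ applied to each coordinate. Every $\psi\in\mathcal F$ satisfies
$$w\psi=\Pi(w\psi)+a\cdot\Psi'\qquad\text{for some }\|a\|\le\sqrt m. \tag{13}$$

Consider the second term of (13). By (C3), $E_{\mathcal D}\|\Psi'\|^2\le E_{\mathcal D}\|w\Psi\|^2=o(1)$. The vector $E[s\Psi']$ is either $0$ or $E_\mu[z\Psi]$, so its squared norm is $o(1/m)$, again by (C3). Thus $E\|\hat E[s\Psi']\|^2=o(1/m)$, and this term contributes $o(1)$ to (12).

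The first term contributes $E_{\mathcal D}[Jw\psi]$, where $J(x')=\frac1m\sum_is_i\Pi(x^i,x')$. For fixed $x'$, the summands are independent, have mean zero and variance at most $4\Gamma$, and are bounded by $2\Gamma$. Put $\epsilon'=10\sqrt{\Gamma\ln m/m}=o(1)$. Bernstein's inequality gives
$$\Pr[|J(x')|>\epsilon']\le2\exp\big(-m\epsilon'^2/(10\Gamma)\big)=2m^{-10}.$$
Let $J'=J\,\mathbf 1[|J|>\epsilon']$. Since $|J|\le2\Gamma\le m$, we have $E\|J'\|_2\le2m^{-4}$. Since $\|w\psi\|_1\le1$,
$$|E_{\mathcal D}[Jw\psi]|\le\epsilon'+\|J'\|_2\,\|w\psi\|_2 .$$

It remains to bound $\|w\psi\|_2$ crudely. In (13) we have $\|a\cdot\Psi'\|_2\le\sqrt m$, so $F=\Pi(w\psi)$ has $\|F\|_1\le1+\sqrt m$. By (5),
$$\|F\|_2^2\le\max|F|\cdot\|F\|_1\le\sqrt\Gamma\,\|F\|_2\|F\|_1 .$$
Hence $\|w\psi\|_2\le\sqrt\Gamma(1+\sqrt m)+\sqrt m\le3m$. So the first term contributes at most $\epsilon'+6m^{-3}$, which proves (12). ■

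## Appendix B. Proof of Lemma 11

Write $M(a,b)=\binom ab2^b$, $\;p_0=\lfloor n/4\rfloor$ and $Y=\log m\,\sqrt{\log n}$. By (8) and $d\le r$,
$$M(p_0,d)\ge\Big(\frac n{3r}\Big)^d\ge m\Big(\frac{\log^4n}3\Big)^d\ge mY,$$
where the last step uses $\log m\le d\log n$. Let $j\ge0$ be least with $M(p_0,j+1)\ge mY$. Then $j<d$. Also $m\le n^{j+1}$, so $Y\le(j+1)\log^{3/2}n$.

*Case 1: $j=0$.* Take $p=p_0$. Both required bounds are immediate, since $m\to\infty$.

*Case 2: $j\ge1$.* Let $p\le p_0$ be largest with $M(p,j)\le m/Y$. We claim that $p=\Omega(n/\log^3n)$ and $M(p,j+1)\ge mY$. This is clear if $p=p_0$. Otherwise, by the choices of $p$ and $j$,
$$\Big(\frac{p+1}{p_0}\Big)^j\ge\frac{M(p+1,j)}{M(p_0,j)}>\frac1{Y^2}.$$
Since $Y^{2/j}\le4\log^3n$, we get $p=\Omega(n/\log^3n)$. Moreover,
$$M(p,j+1)\ge\frac p{j+1}\,M(p+1,j)>\frac{pm}{(j+1)Y}\ge mY,$$
because $(j+1)Y^2\le n^{3/4}\log^3n\le p$. This proves the claim, and it gives $m\log m=o(M_{j+1})$.

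Finally, since $rj=o(p)$,
$$\sum_{s\le j}M(N,s)\le2M(N,j)\le2\Big(1+\frac r{p-j}\Big)^jM(p,j)=O(m/Y)=o(m/\log m).\qquad■$$

## References

N. Aronszajn. Theory of reproducing kernels. *Transactions of the American Mathematical Society*, 68:337–404, 1950.

S. Ben-David, N. Eiron, and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3:441–461, 2002.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

B. Boser, I. Guyon, and V. Vapnik. A training algorithm for optimal margin classifiers. In *COLT*, 1992.

M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. In *STOC*, 2015.

N. Cristianini and J. Shawe-Taylor. *An Introduction to Support Vector Machines*. Cambridge University Press, 2000.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

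A. Daniely and S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. In *COLT*, 2016.

A. Daniely and G. Vardi. From local pseudorandom generators to hardness of learning. In *COLT*, 2021.

K. Donhauser, M. Wu, and F. Yang. How rotational invariance of common kernels prevents generalization in high dimensions. In *ICML*, 2021.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49(2):1029–1054, 2021.

P. Hall, J. S. Marron, and A. Neeman. Geometric representation of high dimension, low sample size data. *Journal of the Royal Statistical Society B*, 67(3):427–444, 2005.

D. Hsu. Dimension lower bounds for linear approaches to function approximation. arXiv:2508.13346, 2025.

P. Kamath, O. Montasser, and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. In *COLT*, 2020.

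R. Khardon, D. Roth, and R. Servedio. Efficiency versus convergence of Boolean kernels for on-line learning algorithms. *Journal of Artificial Intelligence Research*, 24:341–356, 2005.

R. Khardon and R. Servedio. Maximum margin algorithms with Boolean kernels. *Journal of Machine Learning Research*, 6:1405–1429, 2005.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12:363–366, 1960.

A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. *Journal of Computer and System Sciences*, 68(2):303–318, 2004.

P. Kothari and R. Livni. On the expressive power of kernel methods and the efficiency of kernel learning by association schemes. arXiv:1902.04782, 2019.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 63:207–212, 1978.

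E. Malach and S. Shalev-Shwartz. When hardness of approximation meets hardness of learning. arXiv:2008.08059, 2020.

M. Minsky and S. Papert. *Perceptrons*. MIT Press, 1969.

A. Razborov and A. Sherstov. The sign-rank of AC$^0$. *SIAM Journal on Computing*, 39(5):1833–1855, 2010.

M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proceedings of the American Mathematical Society*, 108(2):363–369, 1990.

R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012. arXiv:1011.3027.
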